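# When the Backward Iteration Solves Optimal Stopping without Time Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Yang defined a sophisticated time for stopping problems without time consistency, and showed that a backward iteration converges to it for diffusions under decreasing impatience. We determine exactly when this iteration works, among discount functions $D$ whose rate $r=-D'/D$ is bounded, continuous, and analytic at $0$. On the infinite horizon, it works for all filtrations and all nonnegative continuous rewards with the usual integrability if and only if either $r\le r(0)$, or $D(s+u)\le D(s)D(u)$ for all $s,u$. A similar criterion decides whether it works on all finite horizons. When the criterion fails, continuous path-dependent rewards can require more than any given countable ordinal number of rounds, and the sophisticated time is not a Borel function of the reward. Failure is nevertheless exceptional. For a finite horizon, a continuous rate and a fixed reward, the iteration works with the rate $r+\lambda$ for all but countably many $\lambda$. If $r$ is also Lipschitz, the $n$th iterate lies between the sophisticated times for the rates $r$ and $r-O(1/n)$, and this order is sharp.

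*Mathematics Subject Classification:* 60G40, 91B06

## 1 Introduction

In a dynamic stopping problem, the player at time $t$ ranks stopping times $\tau\ge t$ by an objective $J(\tau;t)$. A standard case is
$$J(\tau;t)=\mathbb E_t[D(\tau-t)Y_\tau],\tag{1}$$
with a nonnegative reward $Y$ and a discount function $D$. Unless $D$ is exponential, the player may later abandon her present plan. Since Strotz [11] and Pollak [10], a player who foresees this has been called sophisticated.

Jin and Yang [6] described such a player by a mapping $F$. Given a deadline $\rho$, $F(\rho)$ is the first time at which stopping is strictly better than every later plan that meets the deadline. Their *sophisticated time* $\tau_*$ is the largest fixed point of $F$. To find it, they use the backward iteration
$$\rho^{(0)}=T,\qquad \rho^{(n+1)}=F(\rho^{(n)}),\qquad \rho^{(\infty)}=\lim_n\rho^{(n)}.$$
We say that the iteration *works* if $\rho^{(\infty)}=\tau_*$. They give a sufficient condition in terms of the iterates, and verify it for (1) when $Y$ is a function of a diffusion and $D$ has decreasing impatience,
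$$D(s)D(u)\le D(s+u).\tag{2}$$
They also give a counter example, with an objective that is discontinuous in $\tau$.

Iterations have been studied for other solution concepts too. Christensen and Lindensjö [3] use a Markovian iteration close to the one above, and obtain an equilibrium under assumptions on its iterates and their limit. Huang and Nguyen-Huu [5], Bayraktar, Zhang and Zhou [2], and recently Wang and Zhou [12] construct equilibria by iteration under decreasing impatience. Hu and Zhou [4] study the number of rounds that turn a naive strategy into a sophisticated one under probability distortion. For the iteration of [6], we know of no earlier necessary condition on $D$ and no error bound.

Our main result, Theorem 4.1, replaces (2) by a necessary and sufficient condition, for rates $r=-D'/D$ that are bounded, continuous, and analytic at $0$.

**Example 1.1.** With $r(t)=2+\cos t$, condition (2) fails, but the iteration works for every reward. With $r(t)=2-\cos t$, no fixed countable ordinal number of rounds suffices for all continuous rewards.

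The rest of the paper is arranged as follows.

In Section 2, we formulate the problem and collect some facts on pre-committed solutions.

In Section 3, we treat objectives given by expected payoffs over any closed set of times. We give local conditions for convergence and for finite termination, and derive an error bound.

In Section 4, we prove the characterisation for (1), and show that its failures disappear under generic shifts of the discount rate on a finite horizon.

Section 5 concludes.

## 2 Problem Formulation and Pre-committed Solutions

The filtration $\{\mathcal F_t\}$ satisfies the usual conditions, and $\mathbb E_\sigma=\mathbb E[\,\cdot\,|\mathcal F_\sigma]$. The time set $\mathbb T\subset[0,\infty]$ is closed and contains $0$, and $T=\max\mathbb T$. Stopping times take values in $\mathbb T$, and $\mathcal T(\sigma,\rho)$ is the set of those between $\sigma$ and $\rho$. Relations between random variables hold almost surely.

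A *flow* assigns an $\mathcal F_\sigma$-measurable variable $J(\tau;\sigma)$ to stopping times $\sigma\le\tau$. We require it to be local: if $\sigma=\sigma'$ and $\tau=\tau'$ on $A\in\mathcal F_\sigma\cap\mathcal F_{\sigma'}$, then $J(\tau;\sigma)=J(\tau';\sigma')$ on $A$. A plan $\tau$ is *acceptable* at $\sigma$ where $J(\tau;\sigma)\ge J(\sigma;\sigma)$.

**Definition 2.1.** A stopping time $\sigma\le\rho$ is a *quitting time* for $\rho$ if, for every $\tau\in\mathcal T(\sigma,\rho)$,
$$J(\tau;\sigma)<J(\sigma;\sigma)\quad\text{on }\{\tau>\sigma\}.$$
Let $F(\rho)$ be the essential infimum of the quitting times for $\rho$.

This is the mapping of [6], written so that it does not depend on versions of $J$. The time $\rho$ is itself a quitting time. By locality, quitting times are closed under minima, so a sequence of them decreases to $F(\rho)$. In particular $F(\rho)\le\rho$ is a stopping time.

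**Lemma 2.1.**

(i) $F$ is nondecreasing.

(ii) For any stopping time $\nu\le\rho$, some $\tau\in\mathcal T(\nu,\rho)$ is acceptable at $\nu$ and satisfies $\tau>\nu$ on $\{\nu<F(\rho)\}$.

*Proof.* (i) If $\rho\le\rho'$ and $\sigma$ is a quitting time for $\rho'$, then $\sigma\wedge\rho$ is one for $\rho$, by locality.

(ii) Acceptable plans can be pasted along countable $\mathcal F_\nu$-partitions. Hence some acceptable $\tau\in\mathcal T(\nu,\rho)$ maximises $\mathbb P(\tau>\nu)$. Let $A=\{\tau=\nu\}$. By maximality, no plan in $\mathcal T(\nu,\rho)$ is both acceptable and later than $\nu$ on a non-null part of $A$. Thus $\nu\mathbf 1_A+\rho\mathbf 1_{A^c}$ is a quitting time, and $F(\rho)\le\nu$ on $A$. ∎

Continue the iteration through the countable ordinals, taking infima at limit ordinals, so that $\rho^{(\omega)}=\rho^{(\infty)}$. The numbers $\mathbb E[\exp(-\rho^{(\alpha)})]$ cannot increase strictly uncountably often, so some $\rho^{(\alpha)}$ is a fixed point. By monotonicity it dominates every fixed point. It is therefore the sophisticated time $\tau_*$. This restates the theorem of [6] that the largest approachable time is the smallest delimiting time.

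Write $J\preceq J'$ if every plan is $J'$-acceptable wherever it is $J$-acceptable. Quitting times for $J'$ are then quitting times for $J$, and induction gives
$$\rho^{(\alpha)}(J)\le\rho^{(\alpha)}(J'),\qquad \tau_*(J)\le\tau_*(J').\tag{3}$$

**Definition 2.2.** A process $(Z_t)_{t\ge\sigma}$ is a *regular payoff from $\sigma$* if:

- each $Z_\tau$, $\tau\in\mathcal T(\sigma,T)$, is $\mathcal F_\tau$-measurable, and this family is uniformly integrable;
- $\limsup_n Z_{\tau_n}\le Z_\tau$ for every monotone sequence $\tau_n\to\tau$ in $\mathcal T(\sigma,T)$.

A flow is *regular* if $J(\tau;\sigma)=\mathbb E_\sigma[G(\sigma,\tau)]$ for a random field $G$ such that each $G(\sigma,\cdot)$ is a regular payoff from $\sigma$.

The existence statement below is classical; see Kobylanski and Quenez [8]. We give a lattice proof, which also yields the stability property that we need.

**Lemma 2.2.** Let $Z$ be a regular payoff from $\sigma$. For $\rho\ge\sigma$ put $V(\rho)=\sup_{\tau\in\mathcal T(\sigma,\rho)}\mathbb E[Z_\tau]$.

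(i) There is a largest maximiser $\bar\tau(\rho)$.

(ii) If $\nu=\bar\tau(\rho)$ and $\tau\in\mathcal T(\nu,\rho)$, then $\mathbb E_\nu[Z_\tau]<Z_\nu$ on $\{\tau>\nu\}$.

(iii) Let $\rho_n\downarrow\rho$ and $\tau_n\in\mathcal T(\sigma,\rho_n)$. If $d_n=V(\rho_n)-\mathbb E[Z_{\tau_n}]$ is summable, then $\limsup_n\tau_n\le\bar\tau(\rho)$.

*Proof.* In the setting of (iii), every stopping time $\tau\ge\sigma$ satisfies
$$\mathbb E[Z_{\tau\vee\tau_k}]=\mathbb E[Z_\tau]+\mathbb E[Z_{\tau_k}]-\mathbb E[Z_{\tau\wedge\tau_k}]\ge\mathbb E[Z_\tau]-d_k .$$
So $\tau_n\vee\dots\vee\tau_k$ has value at least $V(\rho)-\sum_{j\ge n}d_j$. Let $k\to\infty$ and then $n\to\infty$. By regularity and Fatou's lemma, $\limsup_n\tau_n$ is a maximiser for $\rho$.

Taking $\rho_n=\rho$ shows that maximisers exist. They are closed under maxima and increasing limits, so their essential supremum is a maximiser. This proves (i) and (iii).

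If (ii) failed on a non-null event, using $\tau$ on that event would give a larger maximiser. ∎

If $Z=G(\sigma,\cdot)$ and $\sigma$ is a quitting time for $\rho$, then $\bar\tau(\rho)=\sigma$.

## 3 Backward Iteration in General Time Setting

### 3.1 Convergence

**Definition 3.1.** A regular payoff $Z$ from $\sigma$ *follows $J$ until* a random time $\theta$ if, for all stopping times $\sigma\le\nu\le\tau$,
$$\mathbb E_\nu[Z_\tau]\ge Z_\nu\quad\text{on }\{\nu<\theta,\ J(\tau;\nu)\ge J(\nu;\nu)\}.$$

The next lemma localises the argument with largest optimal times in [6, Section 4.2].

**Lemma 3.1.** If $Z$ follows $J$ until $\theta$, then $\bar\tau(\rho)\ge\theta\wedge F(\rho)$ for every $\rho\ge\sigma$.

*Proof.* Put $\nu=\bar\tau(\rho)$ and take $\tau$ from Lemma 2.1(ii). On $\{\nu<\theta\wedge F(\rho)\}$ we have $\tau>\nu$ and $\mathbb E_\nu[Z_\tau]\ge Z_\nu$. This event is null by Lemma 2.2(ii). ∎

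**Theorem 3.1.** Let $J$ be regular. Suppose that each $G(\sigma,\cdot)$ follows $J$ until some $\theta$ with $\theta>\sigma$ on $\{\sigma<T\}$. Then $\rho^{(\infty)}=\tau_*$.

*Proof.* Let $\sigma$ be a quitting time for $\rho^{(\infty)}$, and take $Z=G(\sigma,\cdot)$. Lemmas 2.2(iii) and 3.1 give
$$\sigma=\bar\tau(\rho^{(\infty)})\ge\limsup_n\bar\tau(\rho^{(n)})\ge\theta\wedge\rho^{(\infty)}.$$
Hence $\sigma=\rho^{(\infty)}$, and $\rho^{(\infty)}$ is a fixed point. ∎

**Remark 3.1.** For $\mathbb T=\{0,1,\dots,\infty\}$, every regular flow satisfies the hypothesis, with $\theta=\sigma+1$.

### 3.2 Finite Termination

The reverse comparison makes the iteration terminate. A Markovian counterpart of the case $N=1$ appears in [3, Remark 3.3].

**Theorem 3.2.** Let $J$ be regular, and let $0=\theta_0\le\dots\le\theta_N=T$ be stopping times. Suppose that, for all $k<N$ and all stopping times $\sigma\le\nu\le\tau$,
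$$\mathbb E_\nu[G(\sigma,\tau)]\le G(\sigma,\nu)\quad\text{on }\{\theta_k\le\sigma\le\nu<\theta_{k+1},\ J(\tau;\nu)<J(\nu;\nu)\}.\tag{4}$$
Then $\rho^{(N)}=\tau_*$.

*Proof.* We show by induction that every quitting time $\sigma$ for $\rho^{(n)}$ has $\mathbb P(\theta_{N-n}\le\sigma<\rho^{(n)})=0$. This is trivial for $n=0$, and the case $n=N$ proves the theorem.

Let $n\ge1$, $k=N-n$ and $A=\{\theta_k\le\sigma<\rho^{(n)}\}$. Lemma 2.1(ii) gives an acceptable $\tau\in\mathcal T(\sigma,\rho^{(n-1)})$ with $\tau>\sigma$ on $A$. Take quitting times $\nu_j$ for $\rho^{(n-1)}$ decreasing to $\rho^{(n)}$.

On $\{\nu_j<\tau\}$ we have $J(\tau\vee\nu_j;\nu_j)<J(\nu_j;\nu_j)$. The induction hypothesis also gives $\nu_j<\theta_{k+1}$ there. So (4) yields
$$\mathbb E[\mathbf 1_AG(\sigma,\tau\wedge\nu_j)]\ge\mathbb E[\mathbf 1_AG(\sigma,\tau)]\ge\mathbb E[\mathbf 1_AG(\sigma,\sigma)].$$
By regularity, this remains true with $\rho^{(n)}$ in place of $\nu_j$. But $\tau\wedge\rho^{(n)}>\sigma$ on $A$, and $\sigma$ is a quitting time for $\rho^{(n)}$. Hence $\mathbb P(A)=0$. ∎

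### 3.3 An Error Bound

We now freeze preferences on the intervals of a partition, a device used by Pollak [10] and Yong [13].

Let $0=\theta_0\le\theta_1\le\cdots$ be stopping times increasing to $T$, and let $Z^k$ be a regular payoff from $\theta_k$. The associated *frozen flow* $\tilde J$ has $\tilde G(t,\cdot)=Z^k$ for $\theta_k\le t<\theta_{k+1}$, and $\tilde G(T,T)=0$.

**Lemma 3.2.** If $J\preceq\tilde J\preceq J'$, then $\rho^{(\infty)}(J)\le\tau_*(J')$. If also $\theta_N=T$, then $\rho^{(N)}(J)\le\tau_*(J')$.

*Proof.* Multiplying $Z^k$ by a positive constant does not change preferences, so we may assume $\sup_\tau\mathbb E|Z^k_\tau|\le2^{-k}$. Then $\tilde J$ is regular.

Players in the same interval have the same payoff. So Theorem 3.1 applies to $\tilde J$, with $\theta$ the right end of the interval containing $\sigma$. Theorem 3.2 applies as well if $\theta_N=T$. Now use (3). ∎

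For the next theorem, suppose that $T<\infty$, that $J$ is regular, and that tastes change continuously in the following sense. There are a continuous adapted $\mathbb R^d$-valued process $\Xi$ and a finite nondecreasing function $m\ge0$, with $m(0+)=0$, such that for $\sigma\le\nu\le\tau$,
$$\Big|\mathbb E_\nu[G(\sigma,\tau)-G(\sigma,\nu)]-\mathbb E_\nu[G(\nu,\tau)-G(\nu,\nu)]\Big|\le m(|\Xi_\nu-\Xi_\sigma|)\,\mathbb E_\nu[\tau-\nu].\tag{5}$$
Introduce a waiting cost $\lambda\in\mathbb R$ by $J^\lambda(\tau;\sigma)=J(\tau;\sigma)-\lambda\mathbb E_\sigma[\tau-\sigma]$. Write $\rho^{(n)}(\lambda)$ and $\tau_*(\lambda)$ for the corresponding times.

**Theorem 3.3.** Under these assumptions,
$$\tau_*(\lambda)\le\rho^{(\infty)}(\lambda)\le\tau_*(\lambda')\quad\text{whenever }\lambda'<\lambda,$$
and $\rho^{(\infty)}(\lambda)=\tau_*(\lambda)$ for all but countably many $\lambda$. If $\Xi_t=t$, then for every $n\ge1$,
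$$\tau_*(\lambda)\le\rho^{(n)}(\lambda)\le\tau_*\big(\lambda-2m(T/n)\big).\tag{6}$$

*Proof.* Fix $\delta>0$, and put $\theta_0=0$ and
$$\theta_{k+1}=\inf\{t\in\mathbb T:t\ge\theta_k,\ |\Xi_t-\Xi_{\theta_k}|\ge\delta\}\wedge T.$$
Paths of $\Xi$ are uniformly continuous, so $\theta_k=T$ eventually.

Freeze with $Z^k_s=G(\theta_k,s)-(\lambda-m(\delta))s$. By (5), $J^\lambda\preceq\tilde J\preceq J^{\lambda-2m(\delta)}$. Lemma 3.2 with small $\delta$, together with (3), gives the first claim. If $\Xi_t=t$ and $\delta=T/n$, then $\theta_n=T$, which gives (6).

Finally, $\lambda\mapsto\mathbb E[e^{-\tau_*(\lambda)}]$ is monotone by (3), so it has at most countably many discontinuities. At any continuity point, the first claim forces $\rho^{(\infty)}(\lambda)=\tau_*(\lambda)$. ∎

**Remark 3.2.** Condition (5) covers state-dependent payoffs $G(t,s)=f(t,X_t;s,X_s)$. Let $X$ be a diffusion with bounded coefficients and generator $\mathcal L$. Let $f$ be continuous and $C^{1,2}$ in its last two arguments, with $f$ and these derivatives bounded. If $(\partial_s+\mathcal L)f$ is uniformly continuous in the first two arguments, uniformly in the others, Itô's formula gives (5) with $\Xi_t=(t,X_t)$.

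## 4 Non-exponential Discounting

Let $\mathbb T=[0,T]$ with $T\le\infty$. Let $D(t)=\exp(-\int_0^tr)$, where $r:[0,\infty)\to\mathbb R$ is bounded and continuous. Fix $L>0$ with $|r|\le L/2$. On $\{\tau=\infty\}$, a discounted reward means its upper limit as time tends to infinity.

**Definition 4.1.** A *reward* is a nonnegative, adapted, right-continuous process $Y$ such that:

- $Y_{\tau_n}\to Y_\tau$ on $\{\tau<\infty\}$ whenever $\tau_n\uparrow\tau$;
- the family $\{D(\tau)Y_\tau:\tau\in\mathcal T(0,T)\}$ is uniformly integrable.

The preferences (1) are those of $G(t,s)=e^{-Lt}D(s-t)Y_s$, with $G(\infty,\infty)=0$. This flow is regular, because $0\le G(t,s)\le D(s)Y_s$. We consider three conditions.

- **(P)** $r(u)\le r(0)$ for all $u\ge0$.
- **(I)** $D(s+u)\le D(s)D(u)$ for all $s,u\ge0$.
- **(I$_{\rm loc}$)** For every $U<\infty$ there is $\delta>0$ such that $D(s+u)\le D(s)D(u)$ for $s\le\delta$ and $u\le U$.

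Differentiating at $s=0$ shows that (2) implies (P).

### 4.1 Sufficient Conditions

**Proposition 4.1.** Under (I), $\rho^{(1)}=\tau_*$. Under (I$_{\rm loc}$) with $T<\infty$, $\rho^{(N)}=\tau_*$ for some $N$ depending only on $D$ and $T$.

*Proof.* If $D(s+u)\le D(s)D(u)$ for $s=\nu-\sigma$ and all finite $u\le T$, then
$$\mathbb E_\nu[D(\tau-\sigma)Y_\tau]\le D(\nu-\sigma)\,\mathbb E_\nu[D(\tau-\nu)Y_\tau].$$
This gives (4). Apply Theorem 3.2 with one interval under (I), and with intervals of length at most $\delta$ under (I$_{\rm loc}$). ∎

Condition (P) is harder to use, since it does not imply (2) even for small $s$. We will modify the payoff slightly so that Lemma 3.1 applies, and then compare the two optimisers.

**Proposition 4.2.** If (P) holds and $r$ is analytic at $0$, then $\rho^{(\infty)}=\tau_*$ for every $T\le\infty$ and every reward.

*Proof.* Write $D(x)=\exp(-r(0)x+\psi(x))$. Then $\psi$ is nondecreasing, and $\psi(0)=\psi'(0)=0$.

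If $\psi$ vanishes on some $[0,\varepsilon]$, then (2) holds for $s\le\varepsilon$ and all $u$. Theorem 3.1 then applies with $\theta=\sigma+\varepsilon$.

Otherwise the power series of $\psi$ starts with $cx^k$, where $c>0$ and $k\ge2$. Choose $\varepsilon>0$ such that $\psi$ is positive and convex on $(0,\varepsilon]$, $\psi(\varepsilon)\le1/2$, and $\psi(2s)\ge3\psi(s)$ for $2s\le\varepsilon$.

*Step 1: a modified discount function.* For $0<2s<\varepsilon$ define
$$\chi_s(x)=\begin{cases}\psi(s)+\psi(x-s)-\psi(x),&s\le x<\varepsilon,\\ 2\psi(s),&\varepsilon\le x\le\infty.\end{cases}$$
By convexity, $\chi_s$ is nonincreasing on $[s,\varepsilon)$, and $\chi_s(s)=0$. So $\chi_s$ is upper semicontinuous, and
$$\chi_s\le2\psi(s),\qquad \chi_s(x)\le-\psi(s)\quad\text{for }2s\le x<\varepsilon.\tag{7}$$

The function $D_s=De^{\chi_s}$ satisfies
$$D_s(x)\ge D_s(y)D(x-y)\qquad\text{for }s\le y<2s,\ x\ge y.\tag{8}$$
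For $x<\varepsilon$, this says $\psi(x-s)\ge\psi(y-s)+\psi(x-y)$, which follows from convexity. For $x\ge\varepsilon$, it says $\psi(x)+\psi(s)\ge\psi(x-y)+\psi(y-s)$, which follows from monotonicity.

*Step 2: two sequences of optimisers.* Let $\sigma$ be a quitting time for $\rho=\rho^{(\infty)}$. Put $A=\{\sigma<\rho\}$ and $Z=G(\sigma,\cdot)$. We must show that $A$ is null. Note that $Z_\sigma>\mathbb E_\sigma[Z_\rho]\ge0$ on $A$.

Let $\nu_n$ be the largest maximiser for $Z$ in $\mathcal T(\sigma,\rho^{(n)})$. Lemma 2.2(iii) gives $\nu_n\to\sigma$. Moreover $\nu_n>\sigma$ on $A$: on $A\cap\{\nu_n=\sigma\}$ we have $\nu_n<F(\rho^{(n)})$, so Lemma 2.1(ii) would contradict Lemma 2.2(ii).

Put $s_n=\nu_n-\sigma$ on $A$, and $A_n=A\cap\{2s_n<\varepsilon\}\in\mathcal F_{\nu_n}$. For $t\ge\nu_n$ let
$$Z^n_t=Z_t\exp\chi_{s_n}(t-\sigma)\ \text{ on }A_n,\qquad Z^n_t=Z_t\ \text{ elsewhere}.$$
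This is a regular payoff from $\nu_n$. By (8), it follows $J$ until the time equal to $\sigma+2s_n$ on $A_n$ and to $0$ elsewhere. By Lemma 3.1, its largest maximiser $\tau_n$ in $\mathcal T(\nu_n,\rho^{(n)})$ satisfies
$$\tau_n\ge(\sigma+2s_n)\wedge\rho\quad\text{on }A_n.\tag{9}$$
The optimality of $\tau_n$ and of $\nu_n$ gives
$$\mathbb E_{\nu_n}[Z^n_{\tau_n}]\ge Z_{\nu_n}\ge\mathbb E_{\nu_n}[Z_{\tau_n}].\tag{10}$$

*Step 3: passage to the limit.* By (7), (10) and uniform integrability,
$$0\le\mathbb E[Z_{\nu_n}]-\mathbb E[Z_{\tau_n}]\le4\,\mathbb E[\mathbf 1_{A_n}\psi(s_n)Z_{\tau_n}]\to0.$$
Pass to a subsequence along which these differences are summable. Then Lemma 2.2(iii) gives $\tau_n\to\sigma$. Define
$$k_n=\mathbf 1_{A_n}\max\Big\{\frac{\exp\chi_{s_n}(\tau_n-\sigma)-1}{\psi(s_n)},\,-\frac12\Big\}\in\Big[-\frac12,4\Big].$$
Since $\psi(s_n)$ is $\mathcal F_{\nu_n}$-measurable, (10) implies $\mathbb E[k_nZ_{\tau_n}]\ge0$.

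Almost surely on $A$, for large $n$ the event $A_n$ occurs and $\tau_n<\rho\wedge(\sigma+\varepsilon)$. Then (9) and (7) give $k_n=-1/2$. By right continuity and uniform integrability,
$$0\le\lim_n\mathbb E[k_nZ_{\tau_n}]=-\tfrac12\mathbb E[\mathbf 1_AZ_\sigma].$$
Hence $\mathbb P(A)=0$. ∎

**Remark 4.1.** Suppose that $D$ is only positive and continuous, with $D(0)=1$, and satisfies (2). Then Theorem 3.1 applies to $G(t,s)=D(t)D(s-t)Y_s$ with $\theta=\infty$. Thus the discounting result of [6] holds for continuous $D$ without any Markov assumption.

### 4.2 Counter Examples

Analyticity is not needed in this subsection. The filtration is the augmented filtration of a one-dimensional Brownian motion $B$.

**Assumption 4.1.** There is $u_+>0$ with $r(u_+)>r(0)$. There are bounded positive sequences $(h_k)_{k\ge0}$ and $(u_k)_{k\ge0}$ with
$$\gamma_k:=\frac{D(h_k+u_k)}{D(h_k)D(u_k)}>1,\qquad \sum_kh_k+\sup_ku_k+u_+\le T\le\infty.$$

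A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. The children of a node $v$ are the sequences $vi$, $i\ge1$. For a tree $\mathsf S$, let $\mathsf S'$ be the tree of nodes that have a child in $\mathsf S$. Iterating, with intersections at limit ordinals, defines $\mathsf S^\alpha$. A tree is *well founded* if it has no infinite branch.

We use three standard facts [7, Sections 2 and 27].

- $\mathsf S$ is well founded if and only if $\mathsf S^\alpha=\emptyset$ for some countable $\alpha$.
- For every countable $\alpha$, some well-founded tree has $\mathsf S^\alpha\ne\emptyset$.
- The well-founded trees do not form a Borel set in the product topology on trees.

For each nonempty tree $\mathsf R$ we build a reward for which $F$ acts by removing leaves. Transfinite rounds of reasoning are known to occur in games; see Lipman [9] and Arieli [1]. Here they have to be produced by one fixed discount function and a continuous reward.

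**Constants.** For $0\le x\le z$ put
$$K(x,z)=\frac{D(x)D(z-x)}{D(z)}=\exp\int_0^x\big(r(z-x+y)-r(y)\big)\,dy.$$
Then $|\log K(x,z)|\le x\operatorname{osc}(z)\le Lx$, where $\operatorname{osc}(z)$ is the oscillation of $r$ on $[0,z]$.

Choose $\kappa\in(0,1]$ and $x_0\in(0,u_+]$ with $\log K(x,u_+)\ge2\kappa x$ for $x\le x_0$. Choose $q\in(0,1/4)$ with $2\kappa(1-2q)-2qL\ge\kappa$. Set $u_{-1}=u_+$, $a_0=0$ and $a_{k+1}=a_k+h_k$.

Take positive $p_k$ and $\ell_k$ with
$$p_k\le\min\{q,\tfrac12e^{-2Lh_k}\},\qquad 4\ell_k<\min\{1,x_0,h_k,u_{k-1}\}.$$
Since $\gamma_k>1$, we can take them so small that, for all $k\ge0$,
$$\eta_k:=\frac{(1-q-p_{k+1})e^{-4L\ell_{k+1}}+q\gamma_k}{1+\ell_{k+1}}-1>0.\tag{11}$$

**One stage.** Stage $k$ starts at $a_k$. We use the elapsed time $x=t-a_k$, write $\mathbb E_x$ for conditioning at $a_k+x$, and suppress the index $k$ where possible.

Choose $\ell=x_1>x_2>\cdots\downarrow0$ with $\sum_{j\ge1}2^j\operatorname{osc}(x_j)\le\kappa/2$. Let $\bar x_j$ be the midpoint of $[x_{j+1},x_j]$. Let $\xi_j$ be the indicator that $B$ has a positive increment over $[x_{j+1},\bar x_j]$ in elapsed time.

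Let $C_0=0$. On $[\bar x_j,x_j]$ let $C$ increase linearly by $b_j\xi_j$, where $b_j=\kappa2^{-j}x_{j+1}$, and let it be constant between these intervals. Then $C$ is continuous and adapted, and $C_\ell\le\ell$. Infinitely many $\xi_j$ equal $1$, so $C_x>0$ for all $x>0$.

The increment of $B$ over $[2\ell,3\ell]$ is used to draw an outcome, which determines the length $H$ of the stage.

| Outcome | Probability | $H$ |
|---|---|---|
| $+$ | $1-q-p_k$ | $u_+$ |
| $-$ | $q$ | $u_{k-1}$ |
| $i\in\{1,2,\dots\}$ | $2^{-i}p_k$ | $h_k$ |

The choice of $q$ and the inequality $K\ge1+\log K$ give
$$\mathbb E[K(x,H)]\ge1+\kappa x\qquad(0\le x\le2\ell).\tag{12}$$
Define
$$W_x=\begin{cases}1+\mathbb E_x[C_\ell-C_x],&0\le x\le\ell,\\ (2-x/\ell)^+,&\ell\le x\le3\ell,\\ \min\{1,\ x/\ell-3,\ K(x,H)\},&3\ell\le x\le H.\end{cases}$$
This process is continuous and adapted, with $0\le W\le2$ and $W_\ell=W_H=1$. Its initial value is a constant in $[1,1+\ell]$. On the outcome $+$ we have $W_{4\ell}=1$. The process $W+C$ is a martingale on $[0,\ell]$.

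**The reward.** Start stage $0$ at the root of $\mathsf R$, with $Y_0=1$. During stage $k$, played at a node $v\in\mathsf R$, set
$$Y_{a_k+x}=Y_{a_k}\frac{W_x}{W_0D(x)},\qquad0\le x\le H.$$
If the outcome is $i$ and $vi\in\mathsf R$, play stage $k+1$ at $vi$. Otherwise put $\zeta=a_k+H$, and set $Y_t=Y_\zeta e^{-L(t-\zeta)}$ for $t\ge\zeta$. Call this process $Y^{\mathsf R}$.

The draws can be made for all $k$ regardless of $\mathsf R$, and they are independent. Let $N$ be the first index with outcome $+$ or $-$. Then
$$\mathbb P(N\ge k)\le2^{-k}e^{-2La_k},\qquad \zeta\le a_N+\sup_ku_k+u_+.$$
Also $Y_t\le2e^{Lt}$, and $D(t)Y_t$ decreases after $\zeta$. So $\sup_tD(t)Y_t\le2e^{2L\zeta}$ has an integrable bound that does not depend on $\mathsf R$. Thus $Y^{\mathsf R}$ is a continuous reward, and it is bounded if $T<\infty$.

**Lemma 4.1.** Consider stage $k$, played at $v\in\mathsf R$.

(a) At any stopping time with elapsed time $x\in(0,H)$, some plan in $(x,H]$ is acceptable.

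(b) At elapsed time $0$, every plan in $(0,H]$ is strictly worse than stopping.

(c) If $vi\in\mathsf R$, then at elapsed time $0$ some strictly later plan is acceptable. It stops by the end of stage $k+1$ on the outcome $i$, and by the end of stage $k$ otherwise.

*Proof.* A plan $\pi\in[x,H]$ is acceptable at $x$ exactly when $\mathbb E_x[K(x,\pi)W_\pi]\ge W_x$.

(a) If $x>\ell$, take $\pi=H$. For $x\le2\ell$ this is acceptable by (12), since the draw is independent of the past. For $2\ell<x\le3\ell$ we have $W_x=0$. For $x>3\ell$ we have $W_x\le K(x,H)$.

Now let $x_{j+1}<x\le x_j$. Let $\pi_j$ be the earliest $\bar x_l$ with $l<j$ and $\xi_l=1$, or $H$ if there is none. Independently of the past at $x_j$, it equals $\bar x_l$ with probability $2^{l-j}$, and $H$ with probability $2^{1-j}$.

We have $C_{\pi_j\wedge\ell}=C_{x_j}$ and $W_{\pi_j}=W_{\pi_j\wedge\ell}$. Optional sampling therefore gives $\mathbb E_x[W_{\pi_j}]\ge W_x-b_j$. By (12) and $W\le2$,
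$$\mathbb E_x\big[(K(x,\pi_j)-1)W_{\pi_j}\big]\ge2^{1-j}\kappa x-2x\sum_{l<j}2^{l-j}\operatorname{osc}(x_l)\ge2^{-j}\kappa x\ge b_j.$$
Adding the two estimates shows that $\pi_j$ is acceptable.

(b) Since $W_\pi\le W_{\pi\wedge\ell}$, we have $\mathbb E_0[W_\pi]\le W_0-\mathbb E_0[C_{\pi\wedge\ell}]<W_0$.

(c) Measure the payoff of the player at $a_k$ in units of $W$. On the outcome $i$, stopping at $a_{k+1}$ pays her $1$. With primes denoting stage $k+1$, stopping at its elapsed time $x$ pays her
$$\frac{D(h_k+x)}{D(h_k)D(x)}\,\frac{W'_x}{W'_0}.$$
The first factor is at least $e^{-Lx}$, and equals $\gamma_k$ at $x=u_k$. In stage $k+1$, let her stop at $4\ell_{k+1}$ on the outcome $+$, and at $H'$ otherwise. By (11), this pays at least $1+\eta_k$ in conditional expectation.

Now follow $\pi_j$, but use this continuation when $\pi_j=H$ and the outcome is $i$. The resulting value is at least
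$$W_0-\sum_{l\ge j}b_l+2^{1-j}2^{-i}p_k\eta_k\ \ge\ W_0+2^{1-j}\big(2^{-i}p_k\eta_k-\kappa x_{j+1}\big).$$
This exceeds $W_0$ for large $j$. ∎

Let $\mathcal Y$ be the set of continuous rewards with $\|Y\|:=\mathbb E[\sup_tD(t)|Y_t|]<\infty$, with the metric given by this norm.

**Proposition 4.3.** Under Assumption 4.1, for every countable ordinal $\alpha$ there is $Y\in\mathcal Y$, bounded if $T<\infty$, such that
$$\tau_*=0\quad\text{and}\quad\rho^{(\alpha)}\ge\ell_0 .$$
Moreover, $\{Y\in\mathcal Y:\tau_*=0\}$ is not a Borel set.

*Proof.* Fix the reward $Y^{\mathsf R}$. For a tree $\mathsf S\subset\mathsf R$, let $\zeta(\mathsf S)$ be the time $\zeta$ obtained with $\mathsf S$ in place of $\mathsf R$, and put $\zeta(\emptyset)=0$. We claim that
$$F(\zeta(\mathsf S))=\zeta(\mathsf S').\tag{13}$$

On $\{\zeta(\mathsf S')<\zeta(\mathsf S)\}$, these two times are the start and the end of a stage played at a leaf of $\mathsf S$. By Lemma 4.1(b), $\zeta(\mathsf S')$ is a quitting time for $\zeta(\mathsf S)$.

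Conversely, let $\sigma$ be any quitting time for $\zeta(\mathsf S)$. On $\{\sigma<\zeta(\mathsf S')\}$, the current node has a child in $\mathsf S$. Split this event into countably many $\mathcal F_\sigma$-events, according to the node and the cases in Lemma 4.1(a) and (c). On each of them there is an acceptable plan in $(\sigma,\zeta(\mathsf S)]$, so each is null. This proves (13).

Almost every path visits finitely many nodes. Hence $\zeta(\cdot)$ maps decreasing countable intersections of trees to infima.

Since $Y_\zeta>0$ and $D(x)e^{-Lx}<1$ for $x>0$, the time $\zeta(\mathsf R)$ is a quitting time for $T$. So $\tau_*\le\zeta(\mathsf R)\le T$. By (13), monotonicity and transfinite induction,
$$\tau_*\le\zeta(\mathsf R^\alpha)\le\rho^{(\alpha)}\qquad\text{for all countable }\alpha.$$
The middle term is $0$ if $\mathsf R^\alpha$ is empty, and at least $\ell_0$ otherwise. Since $\tau_*$ is one of the iterates, $\tau_*=0$ exactly when $\mathsf R$ is well founded. A well-founded tree with $\mathsf R^\alpha\neq\emptyset$ gives the first assertion.

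On almost every path, $Y^{\mathsf R}$ depends only on which of finitely many nodes belong to $\mathsf R$. By dominated convergence, $\mathsf R\mapsto Y^{\mathsf R}\in\mathcal Y$ is continuous. The preimage of $\{\tau_*=0\}$ is the set of nonempty well-founded trees, which is not Borel. ∎

### 4.3 The Exact Condition

We can now state the main result.

**Theorem 4.1.** Let $r$ be bounded, continuous, and analytic at $0$.

(a) For $T=\infty$, we have $\rho^{(\infty)}=\tau_*$ for every filtration and every reward if and only if (P) or (I) holds.

(b) We have $\rho^{(\infty)}=\tau_*$ for every finite $T$, every filtration and every reward if and only if (P) or (I$_{\rm loc}$) holds.

(c) Suppose that the condition in (a) fails and $T=\infty$, or that the condition in (b) fails and $T$ is large enough. Then, on the Brownian filtration, no countable ordinal $\alpha$ satisfies $\rho^{(\alpha)}=\tau_*$ for all continuous rewards. Moreover, $Y\mapsto\tau_*$ is not a Borel map from $\mathcal Y$ to the stopping times with convergence in probability.

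*Proof.* Sufficiency follows from Propositions 4.1 and 4.2. For necessity and (c), by Proposition 4.3 it is enough to verify Assumption 4.1.

The failure of (P) provides $u_+$. If (I) fails and $T=\infty$, take all $(h_k,u_k)$ equal to one violating pair. If (I$_{\rm loc}$) fails for some $U$, there are violating pairs with $h_k\le2^{-k}$ and $u_k\le U$. Any $T\ge2+U+u_+$ will then do. ∎

**Remark 4.2.** Pointwise limits of Borel maps are Borel. So in case (c), no other sequence of Borel approximations converges to $\tau_*$ for every reward in $\mathcal Y$.

**Example 4.1.** We verify Example 1.1. For small $s>0$ and $u=2\pi-s/2$,
$$\sin(s+u)-\sin u-\sin s=2\sin(s/2)-\sin s>0.$$
For $r=2+\cos t$, this shows that (2) fails for arbitrarily small $s$, although (P) holds. For $r=2-\cos t$, it shows that (I$_{\rm loc}$) fails, and (P) fails too.

### 4.4 Perturbed Discount Rates

Fix a reward $Y$. In this subsection, $J^\lambda$, $\rho^{(n)}(\lambda)$ and $\tau_*(\lambda)$ refer to the rate $r+\lambda$. Let $m$ be the modulus of continuity of $r$ on $[0,T)$. We assume neither analyticity nor any of (P), (I), (I$_{\rm loc}$).

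**Theorem 4.2.** If $T<\infty$, then for all $\lambda\in\mathbb R$ and $n\ge1$,
$$\tau_*(\lambda)\le\rho^{(n)}(\lambda)\le\tau_*\big(\lambda-2m(T/n)\big),$$
and $\rho^{(\infty)}(\lambda)=\tau_*(\lambda)$ for all but countably many $\lambda$. If $T=\infty$ and $r$ is uniformly continuous, the latter equality holds for all but countably many $\lambda>0$.

*Proof.* Fix $\delta>0$ and put $\mu=\lambda-m(\delta)$. When $T=\infty$, take $\delta$ so small that $2m(\delta)<\lambda$. Freeze on $\theta_k=k\delta\wedge T$ with the regular payoffs $Z^k_s=e^{-\mu s}D(s-\theta_k)Y_s$.

The frozen player at time $\theta_k+d$, with $0\le d<\delta$, discounts a further delay $x$ by
$$\exp\Big(-\int_0^x(\mu+r(d+y))\,dy\Big).$$
Since $|r(d+y)-r(y)|\le m(\delta)$ and $Y\ge0$, we get $J^\lambda\preceq\tilde J\preceq J^{\lambda-2m(\delta)}$. For finite $T$, Lemma 3.2 with $\delta=T/n$ gives the bound.

In both cases, small $\delta$ gives $\rho^{(\infty)}(\lambda)\le\tau_*(\lambda')$ for $\lambda'<\lambda$, with $\lambda'>0$ if $T=\infty$. So $\rho^{(\infty)}(\lambda)=\tau_*(\lambda)$ at every continuity point of the monotone function $\lambda\mapsto\mathbb E[e^{-\tau_*(\lambda)}]$. ∎

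For Lipschitz $r$ and finite $T$, the shift in the rate is $O(1/n)$, uniformly over rewards and filtrations. This order is sharp even for hyperbolic discounting.

**Example 4.2.** Take $D(t)=1/(1+t)$, $T=1$ and the trivial filtration. Theorem 4.2 gives $\rho^{(n)}(0)\le\tau_*(-2/n)$.

Given $n$, put $\ell=1/(2n)$, $a=\ell^{-1}\log(1+\ell)$ and $Y_t=e^{at}$. A delay $x>0$ is acceptable exactly when $e^{ax}\ge1+x$, that is, when $x\ge\ell$. So $F(\rho)=(\rho-\ell)^+$ and $\rho^{(n)}(0)=1/2$.

We have $1-a\ge\ell/3$. For $0\le c<1/(6n)$ it follows that $a+c<1$, so with the rate $r-c$ the acceptable delays are still bounded away from zero. Hence $\tau_*(-c)=0<\rho^{(n)}(0)$.

## 5 Concluding Remark

Decreasing impatience is stronger than the backward iteration needs. For bounded continuous rates that are analytic at $0$, the iteration works for all rewards in exactly two situations. Either the rate is highest at zero delay, or the reverse of decreasing impatience holds (locally, for finite horizons). Otherwise the number of rounds is unbounded among the countable ordinals. Even then, for a fixed reward and a finite horizon, only countably many shifts of the rate can cause failure.

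Three restrictions remain. Our convergence results concern expected payoffs, so they do not replace the abstract criterion of [6] for nonlinear objectives. Analyticity at $0$ is used only in Proposition 4.2, and we have not determined the exact condition without it. Finally, the rewards in Section 4.2 depend on the path, so necessity is not proved within the smaller class of rewards $g(X_t)$ driven by a diffusion.
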